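# Stochastic Sensor Scheduling Is Within a Sharp Factor Two of Optimal for Diffusive Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much a sensor shared by $N$ independent linear Gaussian targets can gain over the stochastic scheduling strategy of Li and Elia. That strategy draws targets independently, with probabilities designed through a modified algebraic Riccati equation (MARE). We assume positive definite noise covariances, and call a target with dynamics $A$ and process noise covariance $Q$ *diffusive* if $AQ$ is symmetric and the eigenvalues of $A$ lie in $[0,1]$. We first prove that every schedule visiting a diffusive target with frequency $q$ has long-run average error covariance at least one half of the MARE solution at $q$. This holds in every dimension and for every measurement matrix. Hence, for diffusive targets, no schedule improves on the Li–Elia design by more than a factor two, and this constant is best possible as $N\to\infty$. We then show by examples that the gain is unbounded if the symmetry, or either bound on the eigenvalues, is dropped.

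## 1 Introduction

Consider a single sensor that tracks $N$ independent targets and can measure only one of them at each time instant. For instance, one camera may watch several temperature fields and obtain a noisy, partial view of one field at a time. The aim is to order the visits so that the largest average estimation error is small.

Li and Elia [1] replace this combinatorial problem by a tractable one. They draw the visits independently from a fixed distribution, bound the expected error covariance by the solution of a MARE, and minimize that bound with a distributed algorithm. Their analysis gives an upper bound on the optimal cost. It does not say how much is lost by randomizing and then relaxing. We give a lower bound, valid for all schedules, that controls both losses at once for diffusive targets.

### 1.1 Related Work and Contributions of This Paper

Stochastic scheduling through the MARE was introduced in [2] and extended to multi-hop networks in [3]. It rests on the upper bound of [4] for Kalman filtering with intermittent observations.

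On the one hand, lower bounds can be obtained by averaging the information supplied by the measurements. In continuous time, such a bound is attained under arbitrarily fast switching [5]. Recently, [6] bracketed the mean covariance under Poisson sampling between an averaged-information bound and the covariance-form upper bound. At a finite sampling rate these two types of bound are not within a constant factor of each other. For a scalar random walk with unit increment variance and vanishing measurement noise, the first tends to $1$ and the second to $1/q$.

On the other hand, constant factors are known when the cost depends on the *age* of the last visit. Randomized scheduling is within a factor two of optimal for linear age costs; see [7] and [8, Corollary 11]. This covers exactly observed random walks, and our tightness example comes from that setting. In [9], correlated random walks are compared with ages, with constants that depend on the correlation matrix. Age also determines the cost when each target runs its own filter and transmits estimates [10]. For noisy measurements of a scalar system, optimal observation policies are studied in [11].

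In the model of [1], the measurements of a vector state are partial and noisy. The error then depends on the whole visit pattern, and closely spaced visits can be combined to cancel disturbances. To our knowledge, no dimension-free converse to the MARE bound was known for the targets considered here. In summary, our contributions are:

1. For a diffusive target, every schedule of frequency $q$ has average error covariance at least half the MARE solution, in the positive semidefinite order (Theorem 1).
2. For $N$ diffusive targets, the Li–Elia design is within a factor $2$ of optimal, and no factor below $2N/(N+1)$ is valid (Theorem 2).
3. None of the conditions defining a diffusive target can be dropped. In particular, the gap is unbounded for two third-order targets with eigenvalues in $\{0,1\}$ (Theorem 3).

### 1.2 Notations and Organization

We write $A'$ for the transpose, $\preceq$ for the positive semidefinite order, $g^{(j)}$ for the $j$-th iterate of a map $g$, and $x_+=\max(x,0)$. Logarithms are natural.

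Section 2 formulates the problem, and Section 3 proves the lower bound. Section 4 gives extensions, and Section 5 gives the counterexamples. Two scalar lemmas are proved in the Appendix.

## 2 Sensor Scheduling Problem Setup

Target $i\in\{1,\dots,N\}$ evolves and is measured according to
$$x_i[k+1]=A_ix_i[k]+w_i[k],\qquad y_i[k]=C_ix_i[k]+v_i[k].$$
The initial states and the noises are independent and Gaussian. The noises have zero mean and covariances $Q_i\succ0$ and $R_i\succ0$. The measurement $y_i[k]$ is received if $\xi_i[k]=1$, where $\xi_i[k]\in\{0,1\}$ and $\sum_i\xi_i[k]=1$. We drop the index $i$ when discussing one target.

Put $S=C'R^{-1}C$ and $U(P)=P-PC'(CPC'+R)^{-1}CP$. The error covariance of $x[k]$, given the measurements received before time $k$, satisfies
$$P[k+1]=(1-\xi[k])\,AP[k]A'+\xi[k]\,AU(P[k])A'+Q. \tag{1}$$

**Deterministic Scheduling Problem:**
$$\mu_d=\inf_{\xi}\ \max_i\ \limsup_{T\to\infty}\frac1T\sum_{k=1}^T \operatorname{Tr}P_i[k].$$

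### 2.1 Stochastic Scheduling Strategy and Relaxation

The stochastic strategy selects target $i$ with probability $q_i>0$, independently at each time, where $\sum_iq_i=1$.

**Stochastic Scheduling Problem:**
$$\mu_s=\inf_{(q_i)}\ \max_i\ \limsup_{k\to\infty}\operatorname{Tr}\mathbb E P_i[k].$$

For $q\in[0,1]$, define
$$g_q(X)=(1-q)AXA'+qAU(X)A'+Q .$$
The map $g_q$ is monotone and concave, and the stochastic strategy satisfies $\mathbb EP[k]\preceq g_q^{(k)}(P[0])$ [4].

Let $X(q)$ be the increasing limit of $g_q^{(j)}(0)$. If the iterates are unbounded, we read $c'X(q)c$ and $\operatorname{Tr}X(q)$ as limits in $[0,\infty]$. If $X=X(q)$ is finite, it solves the MARE $X=g_q(X)$, and concavity gives
$$g_q(\theta X)\preceq \theta X-(\theta-1)Q\qquad(\theta\ge1). \tag{2}$$
Since $Q\succ0$, the iterates then converge to $X$ from every initial condition. The relaxation, called OP in [1], has value
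$$\mu_r=\inf_{(q_i)}\ \max_i\ \operatorname{Tr}X_i(q_i)\ \ge\ \mu_s .$$

### 2.2 Diffusive Targets

**Definition 1.** A target is *diffusive* if $AQ=QA'$ and all eigenvalues of $A$ lie in $[0,1]$.

The definition does not restrict $C$ or $R$, and it is invariant under changes of state coordinates. In coordinates where $Q=I$, it says that $A$ is symmetric and $0\preceq A\preceq I$. For stable $A$, the identity $AQ=QA'$ means that the stationary state process is reversible in time.

Examples include scalar systems with $0\le A\le1$ and vector random walks with any $Q\succ0$. So is any sampled version of $dx=-Lx\,dt+dW$ with $L=L'\succeq0$ and $W$ a standard Brownian motion. This covers heat equations and consensus dynamics on undirected graphs.

## 3 A Lower Bound for All Schedules

We write $c'Pc$ as a maximum over paths, and bound the MARE by an ordinary Riccati equation. The maximizing path of that equation is then stretched in time and used as a trial path for an arbitrary schedule. The stretching is the same in every mode, which is why the matrix $C$ plays no role.

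First we recall the standard least-squares description of the Kalman filter.

**Lemma 1.** *Consider a Gaussian chain started at $0$, with transition matrices $A_j$ and noise covariances $Q_j\succ0$. Suppose it is measured through $(C,R)$ at the times in $\mathcal O\subseteq\{1,\dots,k-1\}$. Its error covariance $P$ at time $k$ satisfies, with $z_0=0$,*
$$c'Pc=\max_{z_1,\dots,z_k}\Big\{2c'z_k-\sum_{j=0}^{k-1}\big|Q_j^{-1/2}(z_{j+1}-A_jz_j)\big|^2-\sum_{j\in\mathcal O}z_j'Sz_j\Big\}. \tag{3}$$

**Proof.** The subtracted quadratic form is $z'\Lambda z$, where $\Lambda$ is the posterior precision of the path. Now use $\max_z(2b'z-z'\Lambda z)=b'\Lambda^{-1}b$. ∎

For $0<r<1$, define
$$\kappa(r)=\frac r{1-r^2},\qquad h(r)=\frac{1-r}{1+r},$$
$$\Psi(r;c,f)=(1-r^2)c^2+2rcf-\frac{rf^2}{1+r}=(1-r^2)\Big(c-\frac f{1+r}\Big)^2+2cf-\frac{f^2}{1+r}. \tag{4}$$
Below, $\sum_{\rm modes}$ is a sum over coordinates. Inside it, each vector or diagonal matrix stands for its entry in that coordinate.

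**Lemma 2.** *Let $r_0,\dots,r_J$ be diagonal matrices with diagonal entries in $(0,1)$. Consider a chain indexed backwards in time, with $z_{J+1}=0$ and $z_j=r_jz_{j+1}+w_j$, where $w_j$ has covariance $I-r_j^2$. If $z_1,\dots,z_J$ are measured, the error covariance $P$ of $z_0$ satisfies*
$$c'Pc=\max_{f_1,\dots,f_J}\Big\{\sum_{\rm modes}F-\sum_{j=1}^Jf_j'Sf_j\Big\},$$
*where $f_{J+1}=0$ and*
$$F=\Psi(r_0;c,f_1)-\sum_{j=1}^J\kappa(r_j)(f_j-f_{j+1})^2-\sum_{j=1}^J\frac{h(r_{j-1})+h(r_j)}2f_j^2 .$$

**Proof.** Maximizing (3) over the final state gives $(1-r_0^2)c^2+2r_0cf_1$ in each mode. For the other transitions, use
$$\frac{(f-r\tilde f)^2}{1-r^2}=\kappa(r)(f-\tilde f)^2+\frac{h(r)}2(f^2+\tilde f^2)+\frac{f^2-\tilde f^2}2 .$$
The last terms telescope to $f_1^2/2$, and $\frac12=\frac12h(r_0)+\frac{r_0}{1+r_0}$. ∎

We say that a target is in *normal form* if $A$ is diagonal with diagonal entries in $(0,1)$ and $Q=I-A^2$. For $q\in(0,1]$, let $\tau$ be geometric on $\{1,2,\dots\}$ with mean $1/q$, and put
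$$B=\mathbb EA^\tau=qA\big(I-(1-q)A\big)^{-1},\qquad G(P)=BU(P)B+I-B^2 .$$
Since $B$ is stable and $I-B^2\succ0$, the iterates of the Riccati map $G$ converge from every $P\succeq0$ to the same limit $V$ [12].

**Lemma 3.** *In normal form, $X(q)\preceq V$.*

**Proof.** Since $g_q(I)\preceq I$, we have $X=X(q)\preceq I$. Put $Z=I-U(X)\succeq0$. The MARE reads
$$I-X=(1-q)A(I-X)A+qAZA .$$
Iterating this identity gives
$$I-X=\mathbb E[A^\tau ZA^\tau]=BZB+\mathbb E[(A^\tau-B)Z(A^\tau-B)]\succeq BZB .$$
Thus $X\preceq G(X)$. By monotonicity, $X\preceq G^{(j)}(X)\to V$. ∎

**Remark 1.** The matrix $V$ is the error covariance of the best linear filter that knows the order of the random samples but not their times. Treating random samples as a stationary sequence in this way goes back to Shapiro and Silverman [13].

Next we state the scalar inequalities. Fix $\alpha\in(0,1)$ and $q\in(0,1]$, and put
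$$\beta=\frac{q\alpha}{1-(1-q)\alpha},\qquad m=\lfloor1/q\rfloor .$$
For integers $t\ge1$, define
$$\rho_t=\alpha^{\min(t,m)},\qquad \sigma_t=\frac1{2(1+\alpha^t)},\qquad \Theta_t(c,a)=2(1-\rho_t^2)(c-a\sigma_t)^2+2ca-a^2\sigma_t .$$
By (4), $\Theta_t(c,a)=2\Psi(\alpha^t;c,a/2)$ for $t\le m$.

**Lemma 4.** *The following hold.*

1. *$t\,\kappa(\alpha^t)\le\kappa(\alpha)$ for $t\ge1$, and $q\,\kappa(\alpha)\le\kappa(\beta)$.*
2. *$\frac58h(\alpha^{1/q})\le h(\beta)$.*
3. *For $t>m$ and all real $c,a,\tilde a$,*
$$2\Psi(\alpha^t;c,\tilde a/2)\ge\Theta_t(c,a)-\tfrac12\kappa(\alpha^{t-m})(\tilde a-a)^2 .$$

**Lemma 5.** *Let $t$ be a random positive integer with $\Pr(t=s)\le q$ for every $s$. Then $\mathbb E\,\Theta_t(c,a)\ge\Psi(\beta;c,a)$ for all real $c,a$.*

**Proofs.** See the Appendix. ∎

We can now prove the main result.

**Theorem 1.** *Let the target be diffusive, let $P[0]\succeq0$, and let $\xi$ be any deterministic or random sequence in $\{0,1\}$. Suppose that $\frac1T\sum_{k<T}\mathbb E\xi[k]\to q$ along a sequence of horizons $T\to\infty$. Then, along that sequence and for every vector $c$,*
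$$\liminf_{T}\ \frac1T\sum_{k=1}^Tc'\,\mathbb EP[k]\,c\ \ge\ \frac12\,c'X(q)c . \tag{5}$$

**Proof.** *Step 1: reductions.* By monotonicity of (1), we may take $P[0]=0$. Then $\xi[0]$ has no effect, so we count time $0$ as a visit.

It suffices to prove (5) with each fixed iterate $g_q^{(j)}(0)$ in place of $X(q)$. This iterate is continuous in $q$ and $A$. If $q<1$, we may therefore increase $q$ slightly and pass to the limit afterwards. So we may assume that $q>0$ and that, for all large horizons in the sequence, the number $\nu$ of visits in $\{0,\dots,T-1\}$ satisfies
$$\mathbb E\nu\le qT. \tag{6}$$

Choose coordinates with $Q=I$ and $A$ diagonal. For a scalar path with $z_0=0$,
$$\sum_{j<k}(z_{j+1}-\alpha z_j)^2=\alpha\sum_{j<k}(z_{j+1}-z_j)^2+(1-\alpha)^2\sum_{j<k}z_j^2+(1-\alpha)z_k^2 .$$
Replace each eigenvalue $0$ by $\varepsilon$ and each eigenvalue $1$ by $1-\varepsilon$. By this identity, the new quadratic form in (3) is at least $(1-\varepsilon)^2$ times the old one. Hence the new covariance is at most $(1-\varepsilon)^{-2}P[k]$, for every schedule and every $k$.

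Letting $\varepsilon\to0$ shows that it suffices to treat eigenvalues in $(0,1)$. After rescaling the coordinates, the target is in normal form. We write $\alpha$ and $\beta$ for the entries of $A$ and $B$ in a given mode.

*Step 2: the trial path.* Fix $c$ and $J$, and let $V_J=G^{(J+1)}(0)$. Apply Lemma 2 with every $r_j=B$. Let $a_1,\dots,a_J$ be a maximizer, and put $a_j=0$ for $j>J$. Then
$$c'V_Jc=\sum_{\rm modes}\big[\Psi(\beta;c,a_1)-\kappa(\beta)D-h(\beta)M\big]-\sum_ja_j'Sa_j , \tag{7}$$
where, in each mode, $D=\sum_j(a_j-a_{j+1})^2$ and $M=\sum_ja_j^2$.

Let $d=\lceil1/(2q)\rceil$. Define a vector function $\varphi$ on the positive integers by
$$\varphi(t)=a_1\quad(t\le m),\qquad \varphi(m+(j-1)d)=a_j\quad(j\ge1),$$
with linear interpolation in between. It vanishes for $t\ge H:=m+Jd$. Write $\Delta\varphi(t)=\varphi(t+1)-\varphi(t)$. In each mode,
$$\sum_t\Delta\varphi(t)^2=D/d\le2qD. \tag{8}$$

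Each $\varphi(t)$ is a convex combination of the $a_j$. Summed over $t$, the weight of $a_1$ is $m+(d-1)/2\le5/(4q)$. The weight of every other $a_j$ is $d\le1/q$. By convexity, for every $W\succeq0$,
$$q\sum_t\varphi(t)'W\varphi(t)\le\frac54\sum_ja_j'Wa_j . \tag{9}$$
Also, the Cauchy–Schwarz inequality and Lemma 4(1) give, in each mode and for $u<v$,
$$\kappa(\alpha^{v-u})\big(\varphi(v)-\varphi(u)\big)^2\le\kappa(\alpha)\sum_{t=u}^{v-1}\Delta\varphi(t)^2. \tag{10}$$

*Step 3: a bound at one time.* Fix a realization of the schedule, with visits $0=s_0<\dots<s_{\nu-1}$, and put $s_\nu=T$. For $1\le k\le T$, let $t_k=k-\max\{s_i:s_i<k\}$ be the age of the last visit. In each mode, define
$$\eta_i=\tfrac12h(\alpha^{s_i-s_{i-1}})+\tfrac12h(\alpha^{s_{i+1}-s_i}),\qquad1\le i<\nu .$$

Let $k\ge H$. Apply Lemma 2 to the chain formed by $x[k]$ and the states at the earlier visits. A gap of length $\ell$ has $r=A^\ell$. Use the trial value $\varphi(k-s_i)/2$ at visit $s_i$. This value is zero at $s_0$, as required.

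We bound the $\kappa$-terms by (10). The coefficient in the $h$-term of visit $s_i$ is at most $\eta_i$, because $h(\alpha^\ell)$ increases with $\ell$. Thus
$$2F\ge2\Psi\big(\alpha^{t_k};c,\tfrac12\varphi(t_k)\big)-\frac{\kappa(\alpha)}2\sum_{t\ge t_k}\Delta\varphi(t)^2-\frac12\sum_{0<s_i<k}\eta_i\,\varphi(k-s_i)^2 .$$
If $t_k\le m$, the first term equals $\Theta_{t_k}(c,a_1)$. If $t_k>m$, Lemma 4(3) and (10) show that it is at least
$$\Theta_{t_k}(c,a_1)-\frac{\kappa(\alpha)}2\sum_{m\le t<t_k}\Delta\varphi(t)^2 .$$
In both cases, each increment of $\varphi$ is charged at most once. By (8) and Lemma 4(1), the total charge is at most $q\kappa(\alpha)D\le\kappa(\beta)D$. Therefore $2c'P[k]c\ge L_k$ for $k\ge H$, where
$$L_k=\sum_{\rm modes}\Big[\Theta_{t_k}(c,a_1)-\kappa(\beta)D-\frac12\sum_{0<s_i<k}\eta_i\,\varphi(k-s_i)^2\Big]-\frac12\sum_{0<s_i<k}\varphi(k-s_i)'S\varphi(k-s_i).$$
For $k<H$, the same expression $L_k$ is bounded above independently of $T$ and of the schedule. Hence
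$$\frac2T\sum_{k=1}^Tc'\,\mathbb EP[k]\,c\ge\frac1T\sum_{k=1}^T\mathbb EL_k-O(1/T). \tag{11}$$

*Step 4: averaging.* Let $k$ be uniform on $\{1,\dots,T\}$ and independent of the schedule. We compare the mean of $L_k$ with (7), term by term.

Each age occurs at most once in each of the $\nu$ gaps. So $\Pr(t_k=s)\le q$ by (6), and Lemma 5 gives
$$\mathbb E\,\Theta_{t_k}(c,a_1)\ge\Psi(\beta;c,a_1).$$

The function $\ell\mapsto h(\alpha^\ell)=\tanh(\frac\ell2\log\frac1\alpha)$ is concave on $[0,\infty)$ and vanishes at $0$. Its tangent $b_0+b_1\ell$ at $\ell=1/q$ therefore has $b_0\ge0$. The $\nu$ gaps have total length $T$, so
$$\mathbb E\sum_i\eta_i\le b_0\,\mathbb E\nu+b_1T\le qT\,h(\alpha^{1/q}).$$
By (9) and Lemma 4(2), the mean of the $\eta$-term is at most
$$\frac q2\,h(\alpha^{1/q})\sum_t\varphi(t)^2\le\frac58\,h(\alpha^{1/q})M\le h(\beta)M .$$

By (6) and (9), the mean of the $S$-term is at most
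$$\frac q2\sum_t\varphi(t)'S\varphi(t)\le\sum_ja_j'Sa_j .$$

Together with (7), these bounds show that the mean of $L_k$ is at least $c'V_Jc$. Let $T\to\infty$ in (11), then let $J\to\infty$, and apply Lemma 3. ∎

**Theorem 2.** *If all $N$ targets are diffusive, then*
$$\mu_s\le\mu_r\le2\mu_d .$$
*For each $N$, there are scalar diffusive targets for which $\mu_s/\mu_d$ exceeds any prescribed number below $2N/(N+1)$.*

**Proof.** Take any schedule with finite cost $\mu$. Choose horizons along which all visit frequencies converge, say to $q_1,\dots,q_N$. These sum to one. Summing (5) over a basis gives $\operatorname{Tr}X_i(q_i)\le2\mu$ for every $i$.

Some $q_i$ may be zero. For $\theta>1$, inequality (2) shows that $g_{\tilde q}(\theta X_i(q_i))\preceq\theta X_i(q_i)$ for all $\tilde q$ near $q_i$. Hence $X_i(\tilde q)\preceq\theta X_i(q_i)$. We may thus make all probabilities positive at an arbitrarily small cost, which proves $\mu_r\le2\mu$.

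For the second claim, take $N$ copies of $A=C=Q=1$. Under round robin, $P[k]$ is eventually at most $R$ plus the age, so $\mu_d\le R+(N+1)/2$. Under the stochastic strategy, some target has $q_i\le1/N$. Its error variance is at least its age, whose mean tends to $1/q_i$. Thus $\mu_s\ge N$. Now let $R\to0$. ∎

**Remark 2.** The comparison holds for each target separately, so it also applies to weighted sums of the errors. It also covers schedulers that randomize or react to past received measurements, because their mean square error is still $\operatorname{Tr}\mathbb EP[k]$.

## 4 Extensions and Special Cases

### 4.1 Measurement Loss and Delay

Suppose that each visit to target $i$ fails independently with probability $\tau_i$, as in [1, Section 4.2]. The successful visits have expected frequency $q_i(1-\tau_i)$. Applying Theorem 1 to them gives the factor two for this problem when the targets are diffusive.

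In [1, Section 4.3], a scalar target is measured with a fixed delay $\delta$, and the state is augmented to $(x[k-\delta],\dots,x[k])$. For $k\ge\delta$, the diagonal entries of its error covariance are
$$A^{2j}P+Q\sum_{l<j}A^{2l},\qquad0\le j\le\delta,$$
where $P$ follows the undelayed recursion (1). By the closed form in [1], the augmented MARE has the same diagonal with $X(q)$ in place of $P$. So the factor two holds for $0<A\le1$. This includes the delayed random walks of Example B in [1].

### 4.2 Targets Close to a Diffusive One

The bound degrades gradually when reversibility is only approximate.

**Proposition 1.** *Let $A$ be stable, and let $P[0]$ be its stationary covariance $\Sigma$. Suppose that the spectral density of the state satisfies $\Phi^\circ\preceq\Phi\preceq\gamma\Phi^\circ$ at all frequencies. Here $\Phi^\circ$ is the spectral density of a diffusive target with eigenvalues in $(0,1)$. Then (5) holds with $1/(2\gamma)$ in place of $1/2$.*

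**Proof.** As in Step 1, we may assume $q>0$ and (6). Give the diffusive target the same $C$ and $R$ and a stationary initial state, and mark its quantities by $^\circ$.

The covariance matrices of any finite collection of states obey the same inequalities as the spectral densities. The error covariance of a fixed linear estimator is monotone in these matrices. Minimizing over estimators gives $P[k]\succeq P^\circ[k]$. So the proof of Theorem 1 bounds the left side of (5) below by $c'V^\circ c/2$.

Let $B=\mathbb EA^\tau$ and $G(P)=BU(P)B'+\Sigma-B\Sigma B'$. The proof of Lemma 3, with $\Sigma$ in place of $I$, gives $X(q)\preceq G^{(J)}(\Sigma)$.

Sample the stationary state at independent geometric gaps. The samples satisfy $\mathbb Ez_{j+l}z_j'=B^l\Sigma$. Hence $G^{(J)}(\Sigma)$ is the error covariance of the best linear estimate of $z_J$ from measurements of $z_0,\dots,z_{J-1}$. The same comparison of estimators gives
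$$G^{(J)}(\Sigma)\preceq\gamma\,(G^\circ)^{(J)}(\Sigma^\circ).$$
Letting $J\to\infty$ yields $X(q)\preceq\gamma V^\circ$. ∎

## 5 Examples

The following examples bound the true stochastic cost $\mu_s$. A tighter relaxation therefore cannot remove their gaps. Each uses identical detectable targets with $Q\succ0$ and $R\succ0$.

**Theorem 3.**

1. *The ratio $\mu_s/\mu_d$ is unbounded for $N=2$ and third-order targets with eigenvalues $1,0,0$.*
2. *There are second-order targets with $Q=I$ and $A=\operatorname{diag}(1,-1)$ for which $\mu_s/\mu_d=\Omega(\sqrt{N/\log N})$ as $N\to\infty$.*
3. *For two scalar targets with $A=2$ and $C=Q=R=1$, we have $\mu_d<\infty=\mu_s$.*

The third statement is the critical probability phenomenon of [4]. Alternation keeps $P[k]$ bounded, while $q\le1/2$ gives $\mathbb EP[k+1]\ge2\,\mathbb EP[k]+1$.

The first two statements are proved below, where subscripts denote coordinates. For the lower bounds we may take $P[0]=0$, and we use (3) with $c$ the first unit vector.

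### 5.1 Example A: Without Reversibility

Let $L$ be a positive integer and $b=L^3$. Take two copies of
$$A=\begin{bmatrix}1&0&0\\0&0&0\\0&1&0\end{bmatrix},\qquad Q=\operatorname{diag}(1,1,b^{-2}),\qquad C=\begin{bmatrix}1&b&-b\end{bmatrix},\qquad R=1 .$$
After the initial steps,
$$y[k]=x_1[k]+b\,(x_2[k]-x_2[k-1])+e[k].$$
Here $x_1$ is a random walk, and $x_2$ and $e$ are white with variances $1$ and $2$. These three processes are independent.

*Upper bound on $\mu_d$.* Alternate between the targets in bursts of length $L^2$. Estimate $x_1[k]$ by the mean of $y$ over the last complete burst. That burst lies within $3L^2$ steps of $k$, and the $x_2$-terms telescope. So the error variance is at most
$$3L^2+2b^2/L^4+2/L^2 .$$
The other two coordinates have total variance at most $3$. Thus $\mu_d\le10L^2$.

*Lower bound on $\mu_s$.* One target has $q\le1/2$. For $k>b$, take the path with $z[0]=0$ and
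$$z_1[j]=\tfrac14(b-k+j)_+,\qquad z_3[j]=z_2[j-1].$$
Set $z_2[j]=z_2[j-1]-z_1[j]/b$ if $j<k$ is a visit, and $z_2[j]=0$ otherwise. Then $Cz[j]=0$ at every visit.

In (3), the first coordinate costs $b/16$, the second costs $\sum_jz_2[j]^2$, and the third costs nothing. The value $z_2[j]$ vanishes unless $k-b<j<k$. Moreover $|z_2[j]|\le\ell_j/4$, where $\ell_j$ is the length of the run of visits ending at $j$. Since
$$\mathbb E\ell_j^2\le\sum_{i\ge1}(2i-1)2^{-i}=3,$$
we obtain
$$\mathbb EP_{11}[k]\ge\frac b2-\frac b{16}-\frac{3b}{16}=\frac b4 .$$
Hence $\mu_s/\mu_d\ge L/40$. ∎

**Remark 3.** Li and Elia also propose deterministic sequences of *minimal consecutiveness*. For the optimal probabilities $(1/2,1/2)$, this is strict alternation. Then $\ell_j\le1$, so the bound $b/4$ still holds. That implementation therefore loses an unbounded factor here as well.

### 5.2 Example B: With a Negative Eigenvalue

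A pair of eigenvalues of opposite sign is a familiar degenerate case for intermittent filtering [14]. Take $N\ge2$ copies of
$$A=\operatorname{diag}(1,-1),\qquad Q=I,\qquad C=\begin{bmatrix}1&\sqrt N\end{bmatrix},\qquad R=1 .$$

*Upper bound on $\mu_d$.* Visit each target twice in succession, with period $2N$. After visits at $s$ and $s+1$, estimate the two coordinates of $x[s+1]$ by
$$\frac{y[s]+y[s+1]}2\qquad\text{and}\qquad\frac{y[s+1]-y[s]}{2\sqrt N}.$$
The error variances are $(N+3)/4$ and $(N+3)/(4N)$. Prediction over at most $2N$ steps adds at most $2N$ to each. Thus $\mu_d\le6N$.

*Lower bound on $\mu_s$.* One target has $q\le1/N$. Let $H=\lfloor(N^3/(8\log N))^{1/2}\rfloor$ and $k>H$, and count time $0$ as a visit. Take
$$z_1[j]=\tfrac12(H-k+j)_+,\qquad z_2[j]=(-1)^ju[j].$$
At each visit $s<k$, set $u[s]=-(-1)^sz_1[s]/\sqrt N$. Interpolate $u$ linearly between visits, and keep it constant after the last one. Then $Cz[s]=0$ at all visits.

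The first coordinate costs $H/4$, and the second costs $\sum_j(u[j+1]-u[j])^2$. A gap of length $\ell$ that ends at a visit in $(k-H,k)$ contributes at most $H^2/(N\ell)$. Other gaps contribute nothing.

The expected number of such visits is at most $qH$. Given a visit at one of these times, the mean of $1/\ell$ tends to $q\log(1/q)/(1-q)$ as $k\to\infty$. For $q\le1/N$ we have $q^2\log(1/q)/(1-q)\le2\log N/N^2$. Therefore
$$\liminf_{k\to\infty}\mathbb EP_{11}[k]\ge H-\frac H4-\frac{2H^3\log N}{N^3}\ge\frac H2 .$$
Hence $\mu_s/\mu_d\ge H/(12N)=\Omega(\sqrt{N/\log N})$. ∎

## 6 Conclusion

We have shown that, for diffusive targets, half of the MARE solution is a lower bound for every schedule with the same visit frequency. The design of [1] can therefore be improved by at most a factor two on this class, and no smaller constant works for all $N$. For fixed $N$, we have located the worst ratio only between $2N/(N+1)$ and $2$. Outside the class, consecutive visits can cancel disturbances, and the possible improvement is unbounded even without exponentially unstable modes.

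## 7 Appendix

Put $\lambda=(1-\alpha)/(q\alpha)$. Then
$$\beta=\frac1{1+\lambda}\le\alpha,\qquad \kappa(\beta)=\frac1{\lambda(1+\beta)},\qquad h(\beta)=\frac\lambda{2+\lambda}.$$

### A. Proof of Lemma 4

(1) We have $1/\kappa(\alpha^t)=2\sinh(t\log\frac1\alpha)\ge t/\kappa(\alpha)$. Also $q\kappa(\alpha)=1/(\lambda(1+\alpha))\le\kappa(\beta)$.

(2) Let $x=\lambda/2$, so that $h(\beta)=x/(1+x)$. Since $\log\frac1\alpha\le q\lambda$, we have $h(\alpha^{1/q})\le\tanh x$. Comparing power series gives $\sinh x\le xe^{x^2/6}$. Hence
$$x^2\coth^2x=x^2+\frac{x^2}{\sinh^2x}\ge x^2+e^{-x^2/3}\ge1+\frac23x^2\ge\frac25(1+x)^2,$$
where the last step is the Cauchy–Schwarz inequality. Since $2/5>(5/8)^2$, we get $\frac58\tanh x\le x/(1+x)$.

(3) Put $\rho=\alpha^m$, $s=\alpha^{t-m}$ and $r=\rho s$. Let $f=a/2$, $\delta=(\tilde a-a)/2$ and $e=c-f/(1+r)$. By (4),
$$\Psi(r;c,f+\delta)=\Psi(r;c,f)+2re\delta-\frac r{1+r}\delta^2 .$$
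Since $r\le s$, we have $\kappa(s)-\frac r{1+r}\ge\frac{s^2}{1-s^2}$. Therefore
$$\Psi(r;c,f+\delta)+\kappa(s)\delta^2\ge\Psi(r;c,f)+2\rho se\delta+\frac{s^2\delta^2}{1-s^2}\ge\Psi(r;c,f)-\rho^2(1-s^2)e^2 .$$
By (4), the right side equals
$$(1-\rho^2)e^2+2cf-\frac{f^2}{1+r}=\tfrac12\Theta_t(c,a).$$
Multiplying by two gives the claim. ∎

### B. Proof of Lemma 5

Let $w=2\,\mathbb E(1-\rho_t^2)$ and $b=\mathbb E\rho_t$. We first show that
$$w\ge\lambda(1+\beta)\,b,\qquad\text{that is,}\qquad b/w\le\kappa(\beta). \tag{12}$$

If $b\le\beta$, then $w\ge2(1-b)\ge2(1-\beta)=2\lambda\beta\ge\lambda(1+\beta)b$.

Now suppose $b>\beta$. Let $p_s=\Pr(\min(t,m)=s)$ for $1\le s\le m$. We claim that
$$\sum_{u<s}p_u\alpha^u+\frac12p_s\alpha^s\le q\sum_{u=1}^s\alpha^u=\frac{1-\alpha^s}\lambda. \tag{13}$$
For $s<m$, this follows from $p_u\le q$. For $s=m$, substitute $p_m=1-\sum_{u<m}p_u$. The left side becomes
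$$\sum_{u<m}p_u\Big(\alpha^u-\frac{\alpha^m}2\Big)+\frac{\alpha^m}2\le q\sum_{u<m}\alpha^u+\frac{1-q(m-1)}2\,\alpha^m .$$
Since $q(m+1)\ge1$, we have $1-q(m-1)\le2q$. This proves (13).

Multiply (13) by $2\lambda p_s(1+\alpha^s)$ and sum over $s$. This gives
$$w\ge\lambda\sum_{u,s}p_up_s\big(\alpha^{\min(u,s)}+\alpha^{u+s}\big)\ge\lambda(b+b^2)\ge\lambda(1+\beta)b,$$
which proves (12).

Next put
$$\sigma^*=\frac{2\,\mathbb E[(1-\rho_t^2)\sigma_t]}w,\qquad e=c-a\sigma^*,\qquad \delta=\frac1{1+\beta}-\sigma^* .$$
We have $\delta>0$, because $\sigma^*\le1/2$. Both $1-\rho_t^2$ and $\sigma_t$ are nondecreasing in $t$, so Chebyshev's association inequality gives $\mathbb E\sigma_t\le\sigma^*$. Combining this with Jensen's inequality,
$$\mathbb E\,\Theta_t(c,a)\ge we^2+2ca-a^2\sigma^*=(we^2+\delta a^2)+2ca-\frac{a^2}{1+\beta}. \tag{14}$$

Since $\alpha^t\le\rho_t$, we have
$$w\sigma^*=\mathbb E\,\frac{1-\rho_t^2}{1+\alpha^t}\ge1-b .$$
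By (12), it follows that
$$\frac1w+\delta\le\frac bw+\frac1{1+\beta}\le\kappa(\beta)+\frac1{1+\beta}=\frac1{1-\beta^2}.$$
The Cauchy–Schwarz inequality now yields
$$\Big(c-\frac a{1+\beta}\Big)^2=(e-\delta a)^2\le\Big(\frac1w+\delta\Big)(we^2+\delta a^2)\le\frac{we^2+\delta a^2}{1-\beta^2}.$$
Substituting this in (14) and using (4) gives $\mathbb E\,\Theta_t(c,a)\ge\Psi(\beta;c,a)$. ∎
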